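# Must Parameters Reveal More than Queries for Membership Inference?

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership inference is the usual test of what a trained model discloses, but the limits of black-box attacks, and their distance from white-box attacks, are poorly understood. We determine these limits for the leakage that no training algorithm can remove. Consider classification tasks that have $d$-bit inputs and can be learned from $m$ examples. In the worst case, $(1,\delta)$-differential privacy against $k$ queries to a fixed model requires $\Theta(m\min\{\sqrt{k\ln(1/\delta)},d\})$ examples, while privacy of the parameters requires $\Theta(md)$. Defending against $d^2$ label queries is therefore as costly as publishing the model. The lower bound comes from a polynomial-time, label-only attack, the *Ladder Attack*, which works against every accurate learner. It shows that approximate differential privacy can cost a full factor of $d$, where fingerprinting attacks give $\sqrt d$. For binary concept classes the equivalence holds class by class: either the parameters can be protected, or every accurate learner with $n$ examples loses privacy to $n^2$ queries. For linear classifiers, our bounds are tight in the dimension, error, query budget and privacy parameters.

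## 1 Introduction

A model trained on private records can disclose which records it was trained on. Auditors measure this disclosure with membership inference attacks. Model owners often limit it by keeping the parameters secret and offering only a prediction interface. Both need to know how much protection that restriction provides.

Sablayrolles et al. (2019) showed that the loss on the target record is an optimal membership signal when the parameters follow a Gibbs distribution. Suri et al. (2024) argued that stochastic gradient descent does not fit this assumption, and gave a white-box attack that beats strong black-box attacks on several datasets. They left open how much better the optimal white-box attack is than the optimal black-box attack, and asked for the theoretical limit of black-box attacks.

For a single training algorithm, the answer can depend on incidental details. A learner could, for example, write its training set into parameters that never affect a prediction. We study the leakage that remains when the model owner picks the best learner. Can an accurate model be made private against queries more cheaply than it can be made private against inspection? If so, for how many queries?

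**Contributions.** We show that hiding the parameters helps up to a quadratic number of queries, and that in the following three senses it stops helping there.

- For tasks with $d$-bit inputs, we determine the worst-case number of examples needed against $k$ queries and against parameter access (Theorem 3.2). The two agree once $k\ge d^2$. This is our main result, and its attack runs in polynomial time.
- For every binary concept class, privacy against $n^2$ queries is attainable for large $n$ exactly when privacy of the parameters is (Theorem 3.3 and Corollary 3.4). The bounds are tight for linear classifiers, and tight up to a logarithm for ReLU networks with one hidden layer (Section 4.1).
- For arbitrary bounded losses, a pure or concentrated privacy guarantee against order $n^2$ loss queries yields a learner with private parameters (Section 4.2).

## 2 Preliminaries

This section defines the attacks (Section 2.1) and states the results on learning that we use (Section 2.2). Throughout, $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, and $L=\ln(1/\delta)$.

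### 2.1 Membership Inference

A *record* is a pair $z=(x,y)\in X\times\{0,1\}$. A *population* is a finitely supported distribution on records, and a *task* is a set of populations.

A *learner* is any randomized map from $n$ records to parameters that determine a classifier $h:X\to\{0,1\}$. Its architecture and running time are unrestricted. The classifier is *frozen*: it does not change in response to queries. The learner has *error* $\alpha$ if, for every population $D$ in the task, training on $S\sim D^n$ gives $\mathbb E\Pr_{(x,y)\sim D}[h(x)\ne y]\le\alpha$.

**Definition 2.1 (Membership inference).** An attack knows $D$, receives a target record and access to the trained model, and may *flag* the target. Its true positive rate (TPR) is the probability of flagging a uniformly chosen entry of $S$. Its false positive rate (FPR) is the probability of flagging a fresh draw from $D$. When $D$ is random, both rates are also averaged over $D$.

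**Definition 2.2 (Privacy against queries).** A learner is $(\varepsilon,\delta)$-*private against $k$ queries* if
$$\Pr_S[\mathcal B\text{ accepts}]\le e^\varepsilon\Pr_{S'}[\mathcal B\text{ accepts}]+\delta$$
for all datasets $S,S'$ that differ in one entry and all algorithms $\mathcal B$ that evaluate $h$ at no more than $k$ adaptively chosen inputs. It is *white-box private* if this holds when $\mathcal B$ reads the parameters.

White-box privacy is differential privacy (Dwork et al., 2006). Privacy against queries is the notion of Dwork and Feldman (2018), restricted to frozen models. By replacing the target's entry with a fresh draw, either guarantee gives
$$\mathrm{TPR}\le e^\varepsilon\,\mathrm{FPR}+\delta \tag{1}$$
for attacks with the corresponding access. All our lower bounds use only non-adaptive queries.

### 2.2 Concept Classes and Private Learning

A concept class $H\subseteq\{0,1\}^X$ defines the task consisting of all populations labeled by a member of $H$.

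**Definition 2.3 (Threshold rank).** An $(r,N)$-*grid* in $H$ is an array of inputs $x_{j,t}$, with $j\in[r]$ and $t\in[N]$, such that for every $\theta\in\{0,\dots,N\}^r$ some $f\in H$ satisfies $f(x_{j,t})=\mathbf 1[t>\theta_j]$ for all $j,t$. The *threshold rank* of $H$ is the supremum of those $r$ for which $(r,N)$-grids exist for every $N$.

Grids correspond to the independent orders studied in model theory. The threshold rank is at most the VC dimension.

**Theorem 2.1 (Known results).**

1. A class of VC dimension $v$ has an $m$-sample learner with error at most $2v/(m+1)$ (Haussler et al., 1994).
2. Given a finite set $F$ of classifiers, a white-box $(1,0)$-private learner with $O(1+\ln|F|)$ samples has expected error within $1/10$ of the best member of $F$, on every population (Kasiviswanathan et al., 2011).
3. A class has threshold rank zero if and only if its Littlestone dimension is finite (due to Shelah and Hodges; see Alon et al., 2019).
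4. A class $H$ of finite Littlestone dimension has a white-box $(1,\delta)$-private learner with error $1/4$ and $O_H(1+L)$ samples (Bun et al., 2020).

## 3 Quadratically Many Queries are Sufficient

We first show that few queries can always be defended against (Section 3.1). We then state the matching lower bounds (Section 3.2) and describe the attack behind them (Section 3.3).

### 3.1 Limitations of Attacks with Few Queries

The defense trains many models on disjoint data and predicts by a noisy vote, with the noise fixed at training time. It is a form of the aggregation used by Dwork and Feldman (2018). We choose the voting rule so that the bound matches our lower bounds without extra logarithms.

**Theorem 3.1 (Frozen noise).** Let $\alpha\le1/4$ and $0<\varepsilon\le2L$. If a task has an $m$-sample learner with error $\alpha/10$, then it has a learner with error $\alpha$ that is $(\varepsilon,\delta)$-private against $k$ queries and uses
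$$O\!\left(\frac m\varepsilon\Big(\sqrt{kL}+\frac L{\sqrt\alpha}\Big)\right)$$
samples.

The proof is in Appendix B. When $n\gg m$, this defense defeats any attack that looks only at the loss on the target. What remains is whether a better defense could withstand far more than $(n/m)^2$ queries without protecting the parameters.

### 3.2 The Limit of Black-Box Membership Inference

Call a task $(m,d)$-*bounded* if its inputs are $d$-bit strings and it has an $m$-sample learner with error $1/40$.

**Theorem 3.2 (Optimal cost of privacy).** Let $d\ge C$, $\;C\le m\le2^{d/2}$, $\;2^{-cd}\le\delta\le d^{-2}$ and $k\ge CL$.

(a) Every $(m,d)$-bounded task can be learned with error $1/4$ from $O(m\sqrt{kL})$ samples with $(1,\delta)$-privacy against $k$ queries. It can also be learned with error $1/4$ from $O(md)$ samples with white-box $(1,0)$-privacy.

(b) There is an $(m,d)$-bounded task, depending only on $m$ and $d$, on which every learner that has error $1/4$ and is $(1,\delta)$-private against $k$ queries needs
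$$\Omega\big(m\min\{\sqrt{kL},\,d\}\big)$$
samples.

(c) That task has a random population with the following property. For $n\le cmd$ and $2^{-cd}\le\varphi\le1/d$, one polynomial-time attack flags $\Omega(m)$ distinct training records in expectation, against every $n$-sample learner with error $1/4$. It makes $O((1+n/m)^2\ln(1/\varphi))$ non-adaptive label queries per target. A fresh record, conditioned on being absent from the training set, is flagged with probability at most $\varphi$.

The proof is in Appendix D. A white-box private learner is private against any number of queries, so the theorem gives every row of Table 1.

| Access to be protected | Samples needed in the worst case |
|---|---|
| $k$ queries, $CL\le k\le d^2/L$ | $\Theta(m\sqrt{kL})$ |
| $k$ queries, $k\ge d^2/L$ | $\Theta(md)$ |
| Parameters | $\Theta(md)$ |

*Table 1: The cost of $(1,\delta)$-privacy for $(m,d)$-bounded tasks.*

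Theorem 3.2 takes the worst case over tasks. For concept classes, the same attack gives a statement about each task separately.

**Theorem 3.3 (Concept classes).** Let $H$ have VC dimension $v<\infty$ and threshold rank $r\ge1$, and let $0<\alpha\le1/4$.

(a) For every $n$ and $0<\varphi\le1/(50n)$, there are a random population labeled by $H$ and an attack such that every $n$-sample learner with error $\alpha$ satisfies
$$\mathrm{TPR}\ge\frac r{4n},\qquad \mathrm{FPR}\le\varphi .$$
The attack makes $O((1+\alpha n/r)^2\ln(1/\varphi))$ non-adaptive label queries.

(b) Let $\varepsilon\le1$, $\;\delta\le\min\{\varepsilon^2/k,1/100\}$ and $k\ge CL/\alpha$. The least sample size $n^*$ that permits error $\alpha$ and $(\varepsilon,\delta)$-privacy against $k$ queries satisfies
$$c\,\frac{r\sqrt{kL}}{\varepsilon\alpha}\le n^*\le C\,\frac{v\sqrt{kL}}{\varepsilon\alpha}.$$

When $r=\Theta(v)$ and $\alpha=1/4$, part (a) is optimal in two respects.

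- **Parameter access cannot force a larger advantage.** A learner that uses only its first $8v$ records has $\mathrm{TPR}\le\mathrm{FPR}+8v/n$ against every white-box attack.
- **Fewer queries do not suffice.** Apply Theorem 3.1 and (1) with $\delta=\sqrt\varphi$ and $\varepsilon=L$. If $n\ge Cv$ and $k\le c(n/v)^2\ln(1/\varphi)$, some accurate learner holds every $k$-query attack with $\mathrm{FPR}\le\varphi$ to $\mathrm{TPR}\le2\sqrt\varphi$. This is below $r/(4n)$ once $\varphi<(r/8n)^2$.

**Corollary 3.4 (Dichotomy).** Let $H$ have finite VC dimension. Exactly one of the following holds.

1. For all large $n$, some $n$-sample learner with error $1/4$ is white-box $(1,n^{-3})$-private.
2. For all large $n$, the largest number of queries against which an $n$-sample learner with error $1/4$ can be $(1,n^{-3})$-private is $\Theta_H(n^2/\ln n)$.

The first case occurs exactly when $H$ has finite Littlestone dimension.

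Both proofs are in Appendix E. Appendix A.2 explains how these two results relate to the lower bound of Alon et al. (2019).

### 3.3 Ladder Attack

The attack uses a sequence of query sets. Accuracy forces the model's average prediction to rise along the sequence. The average can change appreciably only at a step that corresponds to a training record, so one of those steps must be large. This plan follows linear tracing in cryptography (Boneh and Shaw, 1998; Boneh et al., 2006). The work lies in building such sequences, without computational assumptions, inside tasks that are easy to learn.

Fix integers $n,r,b\ge1$ and $M\ge200n/r$, an even integer $q\ge2$, and $\beta\in(0,1]$. Put
$$\tau=4\sqrt{q/b}.$$
Let $\nu$ be a fixed distribution on records. Let $\Phi$ be a random array with $r$ *tracks*. Track $j$ consists of records $z_{j,1},\dots,z_{j,M}$, called *sites*, and lists $B_{j,0},\dots,B_{j,M}$ of $b$ inputs each, called *blocks*. All sites are distinct. The population is
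$$D_\Phi=(1-\beta)\,\nu+\beta\,\mathrm{Unif}\{z_{j,i}\}.$$

We generate $S\sim D_\Phi^n$ through a *pattern* $\sigma$ that is independent of $\Phi$. Each of its $n$ independent entries is $\star$ with probability $1-\beta$, and is otherwise uniform in $[r]\times[M]$. An entry $(j,i)$ produces $z_{j,i}$, and an entry $\star$ produces an independent draw from $\nu$. Let $a_{j,i}$ be the average of the trained classifier over $B_{j,i}$.

**Definition 3.1 (Ladder).** These objects form a *ladder for error $\alpha$* if every $n$-sample learner satisfies the following.

- *Flatness.* For every pattern $\sigma$, track $j$ and $i<i'$ such that $\sigma$ has no entry in $\{j\}\times(i,i']$,
$$\Pr\big[\,|a_{j,i'}-a_{j,i}|>\tau\mid\sigma\big]\le e^{-q}.$$
- *Rise.* If the expected error on $D_\Phi$ is at most $\alpha$, there are $i_0<i_1$ with $\sum_j\mathbb E[a_{j,i_1}-a_{j,i_0}]\ge3r/8$.

The **Ladder Attack** flags a target if it is a site $z_{j,i}$ and
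$$a_{j,i}-a_{j,i-1}>\tau. \tag{2}$$
It makes $2b$ queries. It needs no reference models, no knowledge of the learner, and no knowledge of which other records were used. By flatness, it flags an unsampled site with probability at most $e^{-q}$.

**Lemma 3.5 (Exposure).** Suppose a ladder for error $\alpha$ satisfies $\tau+e^{-q}\le r/(8(2\beta n+r))$. Against any learner with expected error at most $\alpha$, the attack flags at least $r/4$ distinct sampled sites in expectation.

**Lemma 3.6 (Sample size).** Let $\varepsilon\le1$, $\;\delta\le\min\{\varepsilon^2/k,1/100\}$ and $k\ge CL$. Suppose a ladder for error $\alpha$ has $b=\lfloor k/2\rfloor$ and $q=2\lceil L/2\rceil$. If an $n$-sample learner with expected error at most $\alpha$ is $(\varepsilon,\delta)$-private against $k$ queries, then $n\ge c\,r\sqrt{kL}/(\varepsilon\beta)$.

Both lemmas are proved in Appendix C.

For Theorem 3.2, the sites on a track are pairwise orthogonal vectors over $\mathbb F_2$. Any one of them gives a parity check that all the others pass, so the task is easy to learn. Block $i$ consists of random vectors orthogonal to the first $i$ sites. Step $i$ then estimates a Fourier coefficient of the classifier on a subspace, at the frequency given by site $i$. If that site was not sampled, Parseval's identity makes the coefficient exponentially small.

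For Theorem 3.3, the blocks lie just to the left and right of each site on a row of a grid.

## 4 Applications

We apply Theorem 3.3 to standard architectures (Section 4.1) and then consider general losses (Section 4.2).

### 4.1 Linear Classifiers and Neural Networks

**Proposition 4.1.** Affine halfspaces in $\mathbb R^d$ have threshold rank at least $d$. For $d\ge2$, ReLU classifiers with one hidden layer of $w+1$ units have threshold rank at least $wd$.

Halfspaces have VC dimension $d+1$. In the range of Theorem 3.3(b), they therefore require
$$n^*=\Theta\!\left(\frac{d\sqrt{k\ln(1/\delta)}}{\varepsilon\alpha}\right)$$
samples. The networks have $P=\Theta(wd)$ parameters and VC dimension $O(P\ln P)$ (Bartlett et al., 2019). The same formula holds for them with $P$ in place of $d$, up to a factor of $\ln P$. Up to logarithms, about $(n/P)^2$ queries thus expose as many records as parameter access can be guaranteed to expose.

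Freezing the model matters here. A service that updates its predictor can answer $k$ non-adaptive queries with a number of samples polynomial in $v$ and $\ln k$ (Yan, 2026). A frozen model needs order $\sqrt k$ samples against the same kind of queries.

### 4.2 General Losses

Let $\ell(w,z)\in[0,1]$ be any loss on any parameter space. A mechanism is $\rho$-zCDP if its output laws on neighboring datasets have Rényi divergence at most $\rho\lambda$ for every order $\lambda>1$ (Bun and Steinke, 2016). This is the guarantee provided by Gaussian noise.

**Theorem 4.2 (From private losses to private parameters).** Let $A$ be an $n$-sample learner. Suppose that, for every fixed list of $k$ records, releasing the losses of $A(S)$ on that list is $(\varepsilon,0)$-private, and put $B=\varepsilon n$. Alternatively, suppose that every such release is $\rho$-zCDP, and put $B=\rho n^2$.

Let $\Pi$ be the output law of $A$ on any fixed dataset. For $\varepsilon'>0$, let $G$ be the $k$-sample learner whose output has density proportional to
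$$\exp\Big(-\frac{\varepsilon'}2\sum_{i=1}^k\ell(w,z_i)\Big)$$
with respect to $\Pi$. Then $G$ is white-box $(\varepsilon',0)$-private. On every population, its expected loss exceeds that of $A$ by at most $\varepsilon'+2B/(\varepsilon'k)$.

For $k\gg B$, the choice $\varepsilon'=\sqrt{B/k}$ makes both the privacy parameter and the excess loss small. The new learner has the same architecture as $A$, and has the Gibbs form assumed by Sablayrolles et al. (2019). The proofs for this section are in Appendix F.

## 5 Conclusion

An owner who hides a model's parameters can defend against $k$ queries by using about $\sqrt k$ times as much data. We showed that, for the hardest tasks with inputs of a given length, nothing improves on the cheaper of this defense and full differential privacy. For binary concept classes, a defense that withstands $n^2$ queries for all large $n$ exists only if the parameters could have been protected too.

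**Limitations.** Our results concern the best learner on a worst-case population. They do not measure the gap for a particular algorithm, such as SGD, on a particular dataset. The task in Theorem 3.2 is built for the lower bound. Theorem 3.3 covers natural classes, but it uses grids whose size is a tower of exponentials, so it does not apply at floating-point precision. Its upper and lower bounds differ by a factor of $v/r$ for general classes, and we leave that gap open.

**Broader Impact Statement.** Our results show that a model can pass every audit that uses few queries and still fail one that uses more. Auditors should therefore report the query budget behind a black-box result. The attack needs specially structured populations and is not a ready tool against deployed models.

## Appendix A: Related Work

This section covers membership inference, private learning, and privacy under restricted access.

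### A.1 Membership Inference

**Attacks on particular learners.** Sablayrolles et al. (2019) and Suri et al. (2024) derive scores from assumptions about the law of the trained parameters. Choquette-Choo et al. (2021) infer membership from labels on inputs near the target, as our grid ladder does.

**Attacks on all learners.** Fingerprinting attacks trace every accurate estimate of $d$ means up to $n\approx\sqrt d$, although very few samples suffice without privacy (Bun et al., 2014; Dwork et al., 2015). Haghifam et al. (2025) study how much such attacks must know about the population. These attacks read an explicit estimate. Ours reads only predicted labels and reaches the largest possible ratio, $d$. We know of no earlier lower bound of order $md$ for approximate privacy on $(m,d)$-bounded tasks. Our Parseval estimate is the argument behind the inner-product extractor (Chor and Goldreich, 1988).

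### A.2 Private Learning

Alon et al. (2019) and Bun et al. (2020) characterize white-box private learnability by the Littlestone dimension. Stemmer and Tsfadia (2026) give stronger quantitative lower bounds for concept classes. Theorem 3.2 concerns general families of populations, so it does not improve their bounds.

The closest antecedent of Theorem 3.3 is the proof of Alon et al. It ends with a binary search of depth $\tilde O(n^2)$. Although they do not discuss query budgets, a version of Theorem 3.3(b) for $r=1$ and constant $\varepsilon$ and $\alpha$, with extra logarithms, can be read from that proof. Their argument chooses datasets after fixing the learner and runs the learner many times. Theorem 3.3 gives one attack on a single trained model, with i.i.d. training data and a random population that does not depend on the learner. It also gives the dependence on $r$, $\alpha$, $\varepsilon$ and $\delta$.

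Theorem 4.2 takes from Beimel et al. (2019) the idea of using a private learner's output on a fixed dataset as a prior. We observe that only the losses need to be private.

### A.3 Privacy under Restricted Access

Dwork and Feldman (2018) study the cost of a single private prediction. Bassily et al. (2018) and Yan (2026) answer many queries by keeping state. Dwork et al. (2012) prove a roughly quadratic query limit for stateless mechanisms that answer arbitrary counting queries. A classifier is less constrained, because it need only be accurate on average over the population.

Ghazi et al. (2023) give a task, whose output is a set of small diameter, that can be solved privately against non-adaptive queries but not with differential privacy. An equivalence that holds task by task therefore needs some restriction, such as those in Corollary 3.4 and Theorem 4.2.

## Appendix B: Proof for Theorem 3.1

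Let $T=\lceil13(\sqrt{kL}+L/\sqrt\alpha)/\varepsilon\rceil$. Run the given learner on $T$ disjoint samples of size $m$, and let $u(x)$ be the fraction of the resulting classifiers that predict $1$ at $x$. Put
$$\psi_0=\sqrt\alpha/2,\qquad \psi(x)=\psi_0+(\pi/2-2\psi_0)\,u(x).$$
Draw independent uniform values $\xi_x\in[0,1]$ once, and output $h(x)=\mathbf 1[\xi_x\le\sin^2\psi(x)]$.

**Accuracy.** Suppose a fraction $f$ of the classifiers err on a record. For either label, $h$ errs with probability
$$\sin^2\big(\psi_0+(\pi/2-2\psi_0)f\big)\le2\psi_0^2+\tfrac{\pi^2}2f^2\le\alpha/2+5f .$$
Since $\mathbb Ef\le\alpha/10$, the expected error is at most $\alpha$.

**Privacy.** Fix neighboring datasets, the coins of the $T$ runs, and the coins of the adversary. We may assume that the queries are distinct. Given the earlier answers, the next answer has law $P=\mathrm{Ber}(\sin^2\psi)$ under one dataset and $P'=\mathrm{Ber}(\sin^2\psi')$ under the other, where $|\psi-\psi'|\le s:=\pi/(2T)$.

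Let $R=P/P'$ and $\lambda=2L/\varepsilon\ge1$. On $[\psi_0,\pi/2-\psi_0]$, the derivatives of $\ln\sin^2$ and $\ln\cos^2$ are at most $2/\psi_0$ in absolute value. Hence $|\ln R|\le4s/\sqrt\alpha\le1/\lambda$. Taylor's theorem and $(R-1)^2\le4\max\{1,R\}(\sqrt R-1)^2$ give
$$R^{\lambda+1}-1-(\lambda+1)(R-1)\le\lambda^2\max\{1,R\}^{\lambda-1}(R-1)^2\le4e\lambda^2(\sqrt R-1)^2 .$$
Moreover, $\mathbb E_{P'}(\sqrt R-1)^2=2-2\cos(\psi-\psi')\le s^2$. Therefore
$$\mathbb E_PR^\lambda=\mathbb E_{P'}R^{\lambda+1}\le e^{11\lambda^2s^2}.$$
Apply this bound to the $k$ answers in turn and use Markov's inequality. The log-likelihood ratio of the transcript exceeds $\varepsilon$ with probability at most $\exp(11k\lambda^2s^2-\lambda\varepsilon)\le e^{L-2L}=\delta$. This implies $(\varepsilon,\delta)$-privacy. ∎

## Appendix C: Analysis of the Ladder Attack

In both proofs, $i_0<i_1$ are the indices given by the rise condition.

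### C.1 Proof for Lemma 3.5

Condition on $\sigma$, and let $n_j$ be its number of entries on track $j$. Split $a_{j,i_1}-a_{j,i_0}$ at the sampled sites. This writes it as a sum of at most $n_j$ steps $a_{j,i}-a_{j,i-1}$ at sampled sites and at most $n_j+1$ differences across intervals with no sampled site. By flatness, each difference of the second kind has expected absolute value at most $\tau+e^{-q}$.

Let $F_j$ be the event that (2) holds at some sampled site of track $j$. On $F_j$ we use $a_{j,i_1}-a_{j,i_0}\le1$. Outside $F_j$, every step at a sampled site is at most $\tau$. Hence
$$\mathbb E[a_{j,i_1}-a_{j,i_0}\mid\sigma]\le\Pr[F_j\mid\sigma]+(2n_j+1)(\tau+e^{-q}).$$
Sum over $j$ and average over $\sigma$, using $\mathbb E\sum_jn_j=\beta n$. This gives $3r/8\le\sum_j\Pr[F_j]+r/8$. ∎

### C.2 Proof for Lemma 3.6

Since $L\ge4$ and $k\ge CL$, we have $k^{-1/2}\le\tau\le1/16$ and $\tau=O(\sqrt{L/k})$. Put
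$$g=\Big\lfloor\frac L{4\varepsilon}\Big\rfloor\ge\frac L{8\varepsilon},\qquad l=\Big\lfloor\frac{g\,rM}{200\beta n}\Big\rfloor\ge1 .$$
On each track, divide $(i_0,i_1]$ into consecutive intervals of length $l$, the last of which may be shorter. There are at most $r(M/l+1)\le400\beta n/g+r$ intervals in total. Fix one of them, $\{j\}\times(i,i']$, and let $\Delta=a_{j,i'}-a_{j,i}$. We show that $\mathbb E|\Delta|\le3\tau$.

The number of entries of $\sigma$ in the interval is binomial with mean at most $g/200$. It exceeds $g$ with probability at most
$$\frac{(g/200)^g}{g!}\le e^{-4g}\le\sqrt\delta\le\tau .$$

Now fix a pattern $\sigma$ with at most $g$ entries in the interval, and replace those entries by $\star$ to obtain $\sigma'$. With the same $\Phi$ and the same draws from $\nu$, the two datasets differ in at most $g$ entries. For fixed $\Phi$, testing whether $|\Delta|>\tau$ takes $2b\le k$ queries. Applying privacy $g$ times, and then flatness to $\sigma'$, gives
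$$\Pr[|\Delta|>\tau\mid\sigma]\le e^{g\varepsilon}(e^{-q}+g\delta)\le2g\,\delta^{3/4}\le\frac{Le^{-L/4}}{2}\cdot\frac{\sqrt\delta}{\varepsilon}\le k^{-1/2}\le\tau .$$
Since $|\Delta|\le1$, it follows that $\mathbb E|\Delta|\le3\tau$.

Summing over the intervals gives $3r/8\le3\tau(400\beta n/g+r)$. As $\tau\le1/16$, we obtain $n\ge gr/(6400\beta\tau)\ge c\,r\sqrt{kL}/(\varepsilon\beta)$. ∎

## Appendix D: Proof for Theorem 3.2

### D.1 Upper Bounds

The first claim of (a) is Theorem 3.1 with $\alpha=1/4$ and $\varepsilon=1$.

For the second, draw the coins of the $m$-sample learner independently of the data. Let $F$ be the set of its outputs, with those coins, on all datasets of size $m$. Then $|F|\le2^{m(d+1)}$. On each population of the task, the best member of $F$ has expected error at most $1/40$. Apply Theorem 2.1(2) to $F$.

### D.2 The Task

Let $p=2\lfloor d/4\rfloor$, $M=\lfloor p/4\rfloor$ and $r=\lfloor m/C_0\rfloor$, where $C_0$ is a constant chosen below. The input space is $[r]\times\mathbb F_2^p$, which has at most $2^d$ elements. Orthogonality refers to the form
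$$\langle x,v\rangle=\sum_{t=1}^{p/2}(x_{2t-1}v_{2t}+x_{2t}v_{2t-1}).$$
This form is nondegenerate, and every vector is orthogonal to itself.

For each track $j$, choose linearly independent, pairwise orthogonal vectors $v_{j,1},\dots,v_{j,M}$. The sites are the positive records $z_{j,i}=((j,v_{j,i}),1)$. Let $\nu$ give a uniform input with label $0$, and let $\beta=1/2$. The task consists of all the resulting populations.

**The task is $(m,d)$-bounded.** Predict $1$ at $(j,x)$ exactly when $x$ is orthogonal to every positive example seen on track $j$. This is correct on all sites. If five distinct sites of a track have been seen, it accepts at most a $2^{-5}$ fraction of that track's inputs.

Since $M\ge10$, each example reveals a new site of a given track with probability at least $1/(4r)$ until five have been seen. The expected waiting time is at most $20r$. With $C_0=2000$, Markov's inequality bounds the probability of seeing fewer than five by $1/100$. The expected error is at most $\frac12(2^{-5}+1/100)<1/40$.

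### D.3 The Ladder

Choose the tuple of vectors on each track uniformly and independently. Define
$$U_{j,i}=\{v_{j,1},\dots,v_{j,i}\}^\perp,\qquad U_{j,0}=\mathbb F_2^p .$$
Given the sites, fill each block $B_{j,i}$ with $b$ independent uniform elements of $\{j\}\times U_{j,i}$.

**Lemma D.1.** If $n\le rM/200$ and $q+\ln b\le p/4$, this is a ladder for error $1/4$.

*Proof.* Fix a learner, a pattern $\sigma$ and a track, and drop the track index. Write $h(U)$ for the average of $h$ over a subspace $U$.

**One unsampled site.** Let $v_i$ be unsampled, and let $W$ be the span of the other $M-1$ vectors on its track. Condition on all other sites and on $h$. The learner has not seen $v_i$, so $v_i$ is uniform on $W^\perp\setminus W$. This set has $2^{p-M+1}-2^{M-1}\ge2^{p-M}$ elements.

Let $U$ be the orthogonal complement of any fixed subset of the other vectors. Since $v_i\notin W\supseteq U^\perp$, the character $x\mapsto(-1)^{\langle x,v_i\rangle}$ is nontrivial on $U$. Thus
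$$h(U\cap v_i^\perp)-h(U)=\mathbb E_{x\in U}\big[h(x)(-1)^{\langle x,v_i\rangle}\big],$$
which is a Fourier coefficient of $h$ on $U$. By Parseval's identity, the squares of these coefficients sum to at most $1$. Each character of $U$ arises from $|U^\perp|\le2^M$ vectors. Consequently,
$$\mathbb E\big[(h(U\cap v_i^\perp)-h(U))^2\mid\sigma\big]\le2^{2M-p}\le2^{-p/2}. \tag{3}$$

**Flatness.** Suppose no site in $(i,i']$ is sampled. Apply (3) to each step and use the triangle inequality in $L^2$. This gives
$$\mathbb E\big[(h(U_{i'})-h(U_i))^2\mid\sigma\big]\le M^22^{-p/2}.$$
Since $(\tau/2)^2\ge1/b$, the difference exceeds $\tau/2$ in absolute value with probability at most
$$bM^22^{-p/2}\le e^{-q}p^2e^{p/4}2^{-p/2}\le e^{-q}/2,$$
where the last step holds because $p$ is large.

Given the sites and $h$, the quantity $a_{i'}-a_i$ is a sum of $2b$ independent terms, each with range $1/b$. Its mean is $h(U_{i'})-h(U_i)$. By Hoeffding's inequality, it deviates from this mean by more than $\tau/2$ with probability at most $2e^{-b\tau^2/4}=2e^{-4q}\le e^{-q}/2$. The two bounds together give flatness.

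**Rise.** Restore the track index. By the definition of the population,
$$\frac1{rM}\sum_{j,i}h(j,v_{j,i})-\frac1r\sum_jh(U_{j,0})=1-2\,\mathrm{err}(h).$$
The right side has expectation at least $1/2$.

For an unsampled site, the conditional mean of $h(j,v_{j,i})$ is the average of $h$ over $W^\perp\setminus W$. This is within $|W|/|W^\perp|\le2^{-p/2}$ of $h(W^\perp)$. By (3) with $U=W^\perp$, we also have $\mathbb E|h(W^\perp)-h(U_{j,M})|\le2^{-p/4}$. At most a fraction $n/(rM)\le1/200$ of the sites are sampled. Therefore
$$\frac1r\sum_j\mathbb E[a_{j,M}-a_{j,0}]\ge\frac12-\frac1{200}-2\cdot2^{-p/4}\ge\frac38 .\qquad∎$$

### D.4 Parts (b) and (c)

For (b), if $n>rM/200$ then $n=\Omega(md)$ and we are done. Otherwise let $k'=\min\{k,d^2\}$, so that $\delta\le1/k'$ and $k'\ge CL$. The choices $b=\lfloor k'/2\rfloor$ and $q=2\lceil L/2\rceil$ satisfy $q+\ln b\le p/4$, because $L\le cd$. Lemmas D.1 and 3.6 give
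$$n\ge c\,r\sqrt{k'L}=\Omega\big(m\min\{\sqrt{kL},d\}\big).$$

For (c), take $q=2\lceil\frac12\ln(1/\varphi)\rceil$ and $b=\lceil64^2q(1+n/r)^2\rceil$. Then $\tau\le r/(16(n+r))$. For small $c$ and large $d$ we also have
$$n\le\frac{rM}{200},\qquad q+\ln b\le\frac p4,\qquad e^{-q}\le\frac1d\le\frac r{16(n+r)}.$$
By Lemmas D.1 and 3.5, the attack flags at least $r/4=\Omega(m)$ distinct training records in expectation. It never flags a negative record, and it flags an unsampled site with probability at most $e^{-q}\le\varphi$.

Given the population, the attacker orders the sites of each track at random and samples the blocks by Gaussian elimination. This reproduces the law of $\Phi$ and takes polynomial time. ∎

## Appendix E: Proofs for Theorem 3.3 and Corollary 3.4

### E.1 Sequences That Hide Positions

The following lemma and the idea of its proof are known; see Gravin et al. (2023). We include a proof for completeness.

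**Lemma E.1.** For integers $s,K\ge1$ and $\eta\in(0,1)$, there is a bounded random sequence of integers $2\le t_1<\dots<t_K$ with the following property. Whenever $I,I'\subseteq[K]$ and $|I|=|I'|\le s$, the increasing subsequences $t_I$ and $t_{I'}$ are within total variation distance $\eta$.

*Proof.* Let $\Lambda=\lceil4s^2/\eta\rceil$. We construct sequences in $s$ stages, so that stage $a$ handles subsets of size at most $a$ with error $4sa/\Lambda$. Stage $0$ is the sequence $1,\dots,K$.

Let $u_1<\dots<u_K\le N'$ be the sequence from stage $a-1$. Given $u$, draw independently $g_0$ uniform in $[\Lambda^{N'+1}]$ and $g_i$ uniform in $[\Lambda^{u_i}]$. Set $t_i=g_0+\dots+g_i$.

For $I=\{i_1<\dots<i_l\}$ with $l\le a$, the subsequence $t_I$ is equivalent to
$$(t_{i_1},\;t_{i_2}-t_{i_1},\;\dots,\;t_{i_l}-t_{i_{l-1}}).$$
Condition on $u$ and on every $g_i$ other than $g_0,g_{i_2},\dots,g_{i_l}$. The displayed vector is then a shift of $(g_0,g_{i_2},\dots,g_{i_l})$. By summing a geometric series, each coordinate is shifted by at most a $2/\Lambda$ fraction of its range. Removing the shifts therefore costs at most $2s/\Lambda$ in total variation.

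The unshifted vector is a randomized function of $(u_{i_2},\dots,u_{i_l})$, and this function does not depend on $I$. Comparing $I$ with $I'$ thus adds at most $4s/\Lambda$ to the error of the previous stage. ∎

### E.2 The Ladder

**Lemma E.2.** Let $H$ have threshold rank $r\ge1$, and let $\alpha\le1/4$. For all $n$ and $b$, all even $q\ge2$ and all even $M\ge200n$, there is a ladder for error $\alpha$ with $\beta=4\alpha$ whose populations are labeled by $H$.

*Proof.* Apply Lemma E.1 with
$$s=n+q,\qquad K=r\big((M+1)b+M\big),\qquad \eta=(4b)^{-q/2}/32 .$$
Take an $(r,N)$-grid with $N$ at least the largest possible value of $t_K$. Divide $[K]$ into $r$ consecutive segments, and let a position $u$ in segment $j$ stand for the input $x_{j,t_u}$. Within segment $j$, assign positions in the order
$$B_{j,0},\;z_{j,1},\;B_{j,1},\;\dots,\;z_{j,M},\;B_{j,M}.$$
Give $z_{j,i}$ the label $\mathbf 1[i>M/2]$, and let $\nu$ be the point mass at $(x_{1,1},0)$. By the grid property, some member of $H$ labels this population.

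**Equal moments within a gap.** Fix $\sigma$. A *gap* is an interval of positions inside one segment that contains no sampled site. Let $J,J'$ be subsets of one gap with $|J|=|J'|\le q$. Identifying positions with their inputs, we claim that
$$\Big|\,\mathbb E\Big[\prod_{u\in J}h(u)\Bigm|\sigma\Big]-\mathbb E\Big[\prod_{u\in J'}h(u)\Bigm|\sigma\Big]\Big|\le\eta. \tag{4}$$
Let $I$ be the set of sampled positions. The elements of $J$ have the same ranks in $I\cup J$ as those of $J'$ have in $I\cup J'$. The two terms are therefore expectations of one $[0,1]$-valued function, evaluated at $t_{I\cup J}$ and at $t_{I\cup J'}$. Lemma E.1 gives (4).

**Flatness.** Let two blocks $(u_1,\dots,u_b)$ and $(u'_1,\dots,u'_b)$ lie in one gap. For $\zeta\in\{\pm1\}^b$ put
$$\Delta_\zeta=\frac1b\sum_{l=1}^b\zeta_l\big(h(u'_l)-h(u_l)\big),$$
and let $\Delta$ be the case in which all signs are $+1$. Expand $\Delta^q$ into $(2b)^q$ monomials with coefficients $\pm b^{-q}$. Since $h$ is Boolean, each monomial is a product over a set of at most $q$ positions.

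Passing from $\Delta$ to $\Delta_\zeta$ swaps $u_l$ and $u'_l$ whenever $\zeta_l=-1$. This preserves the size of each set, so (4) gives $\mathbb E\Delta^q\le\mathbb E\Delta_\zeta^q+2^q\eta$. Average over uniform $\zeta$ and use Khintchine's inequality:
$$\mathbb E[\Delta^q\mid\sigma]\le(q-1)!!\,b^{-q/2}+b^{-q/2}\le(q/b)^{q/2}.$$
Markov's inequality gives $\Pr[|\Delta|>\tau\mid\sigma]\le4^{-q}\le e^{-q}$.

**Rise.** Consider
$$Y=\frac2M\sum_j\Big(\sum_{i>M/2}a_{j,i}-\sum_{1\le i\le M/2}a_{j,i}\Big).$$
If each $a_{j,i}$ is replaced by the prediction at site $z_{j,i}$, this becomes $r(1-2f)$, where $f$ is the fraction of misclassified sites. We have $\mathbb Ef\le\alpha/\beta=1/4$.

An unsampled site shares a gap with the block that follows it. By (4), its replacement changes the conditional expectation of that term by at most $\eta$. At most $n$ sites are sampled. Hence
$$\mathbb EY\ge r/2-2r\eta-2n/M\ge3r/8 .$$
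Finally, $Y$ is the average of $\sum_j(a_{j,i_1}-a_{j,i_0})$ over $1\le i_0\le M/2<i_1\le M$. Some pair therefore satisfies the rise condition. ∎

### E.3 Completing the Proofs

**Theorem 3.3(a).** Let $q$ be the least even integer with $e^{-q}\le\varphi/2$, and let $b=\lceil64^2q(1+8\alpha n/r)^2\rceil$. Take an even $M\ge\max\{200n,2n/\varphi\}$. Both $\tau$ and $e^{-q}\le1/(100n)$ are at most $r/(16(2\beta n+r))$. Lemmas E.2 and 3.5 give $\mathrm{TPR}\ge r/(4n)$.

A fresh record is a sampled site with probability at most $n/M\le\varphi/2$. Otherwise it is flagged with probability at most $e^{-q}\le\varphi/2$. Hence $\mathrm{FPR}\le\varphi$.

**Theorem 3.3(b).** The lower bound follows from Lemmas E.2 and 3.6. For the upper bound, combine Theorem 2.1(1), with $m=\lceil20v/\alpha\rceil$, and Theorem 3.1. The assumption $k\ge CL/\alpha$ gives $L/\sqrt\alpha\le\sqrt{kL}$. ∎

**Corollary 3.4.** If the Littlestone dimension is finite, Theorem 2.1(4) gives the first case, because $L=3\ln n=o(n)$.

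Otherwise $r\ge1$ by Theorem 2.1(3). For large $n$, Theorem 3.3(b) applies to every $k$ of order $n^2/\ln n$. It shows that $k=\lfloor cn^2/(v^2\ln n)\rfloor$ can be defended against and that $k=\lceil Cn^2/(r^2\ln n)\rceil$ cannot. The latter also rules out all larger $k$, and hence white-box privacy. ∎

## Appendix F: Proofs for Section 4

### F.1 Proof for Proposition 4.1

Write an input as $(u,t)\in\mathbb R^{d-1}\times\mathbb R$, and consider classifiers $\mathbf 1[t>g(u)]$. Suppose that the vectors $(g(u_1),\dots,g(u_r))$ fill an open box as $g$ varies. Choosing $N$ increasing values of $t$ in each side of the box then gives an $(r,N)$-grid, for every $N$.

For halfspaces, let $g$ be affine and take $d$ affinely independent points $u_j$.

For networks, restrict to $t>0$ and use one unit to compute $t$. Let $g=\sum_{l=1}^w\mathrm{ReLU}(g_l)$, where each $g_l$ is an affine function close to $u\mapsto u^{(1)}-l$ and $u^{(1)}$ is the first coordinate. Choose $d$ affinely independent points in each slab $l<u^{(1)}<l+1$, for $l\in[w]$. At the points of slab $l$ we have $g=g_1+\dots+g_l>0$. The map from the $wd$ coefficients to the $wd$ values is linear and block triangular, with invertible diagonal blocks. Its image therefore contains an open box. ∎

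### F.2 Proof for Theorem 4.2

The learner $G$ is the exponential mechanism, so it is $(\varepsilon',0)$-private (McSherry and Talwar, 2007).

Fix a dataset $S$ of size $n$ and a list $Z$ of $k$ records. Let $\ell_Z(w)$ be the average loss on $Z$, and put $t=\varepsilon'k/2$. By group privacy, the law of the loss vector on $Z$ under $A(S)$ has KL divergence at most $B$ from its law under $\Pi$. In the concentrated case, this uses the fact that $\rho$-zCDP gives $\rho n^2$-zCDP for groups of size $n$ (Bun and Steinke, 2016). The Donsker–Varadhan inequality now gives
$$t\,\mathbb E_{A(S)}\ell_Z+B\;\ge\;-\ln\mathbb E_\Pi e^{-t\ell_Z}\;=\;t\,\mathbb E_{G(Z)}\ell_Z+\mathrm{KL}(G(Z)\,\|\,\Pi)\;\ge\;t\,\mathbb E_{G(Z)}\ell_Z .$$

Average over independent $S\sim D^n$ and $Z\sim D^k$. The expected training loss of $G$ is then at most the expected population loss of $A$ plus $B/t$.

Finally, replace one entry of $Z$ by a fresh draw and use the privacy of $G$. This shows that the expected training loss of $G$ is at least $e^{-\varepsilon'}$ times its expected population loss. The latter therefore exceeds the former by at most $1-e^{-\varepsilon'}\le\varepsilon'$. Adding the two bounds proves the theorem. ∎
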